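# Non-Monotone Weakly Submodular Cover: The Optimal Coverage at Constant Cost Is Θ(γ²)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of reaching a threshold $\tau$ at minimum linear cost when the cover function is non-negative, non-monotone, $\gamma$-weakly submodular in the sense of Santiago and Yoshida, and given by a value oracle. For every fixed cost ratio $a>1$, we prove that the largest fraction of $\tau$ attainable with polynomially many queries is $\Theta(\gamma^2)$ as $\gamma\to0$. The same order is optimal for maximization under a cardinality constraint, where the known bounds were $\gamma e^{-1/\gamma}$ and $1-e^{-\gamma}$. Firstly, we show that a damped random greedy algorithm attains the ratio $\gamma^{2/(1-\gamma^2)}$. Next we show that beating $O(\gamma^2\ln(1/\gamma))$ takes exponentially many queries, even when the cost is unrestricted. Finally, as our main result, we prove the bound $O(a\gamma^2)$ for cost ratio $a$. For unrestricted cost, a gap of order $\ln(1/\gamma)$ remains.

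**Key words:** weakly submodular; non-monotone; submodular cover; bicriteria algorithm; query complexity

## 1 Introduction

In data summarization and feature selection, one often wants a cheap set whose utility reaches a prescribed level. The utility may have only approximately diminishing returns, and it may decrease when elements are added. The first question about such a problem is how much of the prescribed level an efficient algorithm can guarantee at all.

Wang et al. [1] gave streaming algorithms for this cover problem, building on Crawford [2]. Their algorithms reach an $\alpha(1-\epsilon)$ fraction of the threshold, where $\alpha$ is the ratio of an assumed subroutine for unconstrained maximization. They do not determine $\alpha$. Moreover, their definition requires $\omega f(x|V_2)\le f(x|V_1)$ for all $V_1\subseteq V_2$. Taking $V_1=V_2$ shows that $f$ is monotone whenever $\omega<1$, so this definition does not allow the two difficulties to occur together.

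The weak submodularity of Santiago and Yoshida [3] does allow them together. It was introduced to answer a question of Das and Kempe [4], and it includes the functions of Ref. [1] with $\gamma=\omega$. In this work, we determine the order of the best coverage for this class at constant cost. We also determine the best $\alpha$ up to a logarithmic factor.

### 1.1 Related work

**(1) Submodular cover**

Wolsey [5] analyzed the greedy algorithm for monotone submodular cover. For non-monotone submodular functions, Crawford [2] obtained coverage $1/2-\epsilon$ with cost ratio $O(1/\epsilon^2)$. Feldman and Kuhnle [6] reduced the cost ratio to $O(1/\epsilon)$, and Liu and Zhang [7] achieved this with linearly many queries.

**(2) Non-monotone submodular maximization**

The optimal unconstrained ratio is $1/2$ [8, 9]. Under a cardinality constraint, random greedy attains $1/e$ [10]. Hardness results, such as the recent one in Ref. [11], use the symmetry gap technique [8, 12].

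**(3) Weakly submodular maximization**

For monotone functions with submodularity ratio $\gamma$, greedy attains $1-e^{-\gamma}$ under a cardinality constraint [13], and Harshaw et al. [14] proved this optimal. For non-monotone functions, Santiago and Yoshida [3] proved that random greedy attains a ratio tending to $\gamma e^{-1/\gamma}$ as the cardinality bound $k$ grows.

Although they do not state it, their Theorem 2.4 evaluated at iteration $\lfloor\gamma k\rfloor$ already gives about $\gamma^2/e$ when $\gamma k$ is large. The real question is therefore whether the monotone order $\gamma$ can be reached. As far as we know, no upper bound of smaller order was available.

**(4) Streaming setting**

Elenberg et al. [15] showed that one pass in adversarial order with sublinear memory gives no constant ratio, even for monotone functions with $\gamma=1/2$. Our hardness results count only queries, so they hold for any number of passes and any amount of memory.

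### 1.2 Our contributions

Let $f$ be non-negative and $\gamma$-weakly submodular, with $\gamma\in(0,1)$ known, and put
$$\rho=\gamma^{2/(1-\gamma^2)}\ \ge\ \gamma^2e^{-\gamma}.$$

- We attain the expected ratio $\rho$ under every cardinality constraint (Theorem 1). For fixed $\gamma$ and $\epsilon$, we obtain a polynomial-time $(1+2\epsilon,(1-\epsilon)\rho)$-bicriteria algorithm for cover with arbitrary costs (Theorem 2). This part refines the analysis of Ref. [3].
- For sufficiently small $\gamma$, an algorithm with cost ratio $a$ and subexponentially many queries has coverage $O(\gamma^2\min\{a,\ln(1/\gamma)\})$, even with unit costs (Theorem 3). The implied constant is absolute, but it is large and we have not optimized it.

Thus the optimal order is $\gamma^2$, both for cover at any fixed cost ratio $a>1$ and for cardinality-constrained maximization. Dropping monotonicity loses only a constant factor for submodular functions, but it loses a factor $\Theta(\gamma)$ here.

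### 1.3 Paper organization

Section 2 gives the definitions. Section 3 presents the algorithms. Section 4 constructs two families of hard instances and proves the main theorem. Section 5 concludes.

## 2 Preliminary

Let $G$ be a ground set of $n$ elements, let $f:2^G\to\mathbf R_{\ge0}$, and write $f(e|S)=f(S\cup\{e\})-f(S)$. We put $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$. A dot denotes the derivative of a real function.

When disjoint sets $S$ and $T$ are fixed, we abbreviate the values of a set function $X$ at $S$, $S\cup T$ and $S\cup\{e\}$ by $X$, $X'$ and $X_e$, and write
$$\Delta X=X'-X,\qquad \partial X=\sum_{e\in T}(X_e-X).$$
A submodular function satisfies $\partial X\ge\Delta X$.

**Definition 1** [3] The function $f$ is $\gamma$-weakly submodular if, for all disjoint $S,T\subseteq G$,
$$\partial f\ge\min\{\gamma\Delta f,\ \Delta f/\gamma\}.\tag{1}$$

The class grows as $\gamma$ decreases. For monotone functions, condition (1) is the usual bound on the submodularity ratio.

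**Definition 2** Given costs $c:G\to\mathbf R_{\ge0}$ and $0<\tau\le\max_S f(S)$, let $OPT=\min\{c(S):f(S)\ge\tau\}$, where $c(S)=\sum_{e\in S}c(e)$. An algorithm is $(a,b)$-bicriteria if, with probability at least $2/3$, it returns $S$ with $c(S)\le a\cdot OPT$ and $f(S)\ge b\tau$. We call $a$ the cost ratio and $b$ the coverage.

We use three standard facts.

- Suppose a set function is a Lipschitz, piecewise smooth function of the numbers of chosen elements in several disjoint blocks. If each partial derivative is non-increasing in all these numbers, the set function is submodular.
- If $Y$ counts the marked elements in a uniform sample of size $r$ drawn without replacement, each of its tails at distance $t$ from the mean has probability at most $e^{-2t^2/r}$ [16].
- If $Y_1,Y_2,\ldots\in[0,1]$ and their conditional means given the past always sum to at most $\mu$, then $\Pr[\sum Y_i\ge\mu+t]\le e^{-t^2/(2\mu+t)}$.

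## 3 Algorithms for Weakly Submodular Cover Problem

We start with a known budget, and then remove this assumption. The algorithms use only two consequences of Definition 1. For $F=f$, both appear in the analysis of Ref. [3].

**Lemma 1** Let $F=f$ or $F=\min\{f,\tau\}$. For all $S,O\subseteq G$,
$$\sum_{e\in O}F(e|S)_+\ge\gamma\,(F(S\cup O)-F(S)),\qquad \sum_{e\in G}F(e|S)_-\le F(S)/\gamma.$$

**Proof** Let $F=f$. The first inequality is trivial if its right side is negative, and otherwise follows from (1). For the second, apply (1) to the set $T$ of elements with negative marginal gain, and use $\Delta f\ge-f(S)$.

Now let $F=\min\{f,\tau\}$. If $f(S)\le\tau$, the negative marginal gains are unchanged, and the positive ones are truncated at $r=\tau-f(S)$. The claims follow because $\sum_e\min\{r_e,r\}\ge\min\{\sum_e r_e,r\}$ for $r_e\ge0$. If $f(S)>\tau$, the first inequality is trivial. The second follows from $F(e|S)_-\le(\tau/f(S))f(e|S)_-$. ■

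### 3.1 Algorithm for a known budget

Algorithm 1 is the random greedy algorithm of Ref. [10] with a reduced selection probability.

**Algorithm 1 Damped-Greedy**

> Step 1: Take a function $F$, an initial set $S_0$, a candidate set $C$ and a budget $\kappa$. Let $\mathcal P=\{y\in[0,1]^C:\sum_e c(e)y_e\le\kappa\}$. Take an integer $N\ge1$ with $\sum_e y_e\le N$ on $\mathcal P$. Set $S:=S_0$ and $\lambda:=\gamma(1-\rho^{1/N})$.
>
> Step 2: Find $y\in\mathcal P$ maximizing $\sum_e y_eF(e|S)$, with $y_e=0$ whenever $F(e|S)\le0$.
>
> Step 3: Add at most one element to $S$, choosing $e$ with probability $\lambda y_e$.
>
> Step 4: Perform Steps 2 and 3 a total of $N$ times, and output $S$.

Since $2\ln(1/\gamma)\le1/\gamma-\gamma$, we have
$$N\lambda\le\gamma\ln(1/\rho)\le1.\tag{2}$$
So Step 3 is well defined. Inequality (2) also gives $\rho=\gamma^2\rho^{\gamma^2}\ge\gamma^2e^{-\gamma}$.

Step 2 is a fractional knapsack problem. In the streaming model, one pass solves it by retaining the densest candidates, and another pass is needed only when $S$ changes.

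**Lemma 2** Let $F$ be as in Lemma 1. If $S_0\subseteq O\subseteq S_0\cup C$ and $c(O\setminus S_0)\le\kappa$, the output of Algorithm 1 satisfies $\mathbb E[F(S)]\ge\rho F(O)$.

**Proof** Let $S_i$ be the set after $i$ iterations, and let $g_i=\mathbb E[F(S_i)]$. Each element is chosen with probability at most $\lambda$. The second inequality of Lemma 1, applied to $S_i\cup O$, therefore gives by induction
$$\mathbb E[F(S_i\cup O)]\ge(1-\lambda/\gamma)^iF(O).$$
The elements of $O$ with positive marginal gain form a feasible choice in Step 2. Hence the first inequality of Lemma 1 gives
$$g_{i+1}\ge(1-\gamma\lambda)g_i+\gamma\lambda(1-\lambda/\gamma)^iF(O).$$
Solving this recurrence with $g_0\ge0$ yields
$$g_N\ge\frac{\gamma^2}{1-\gamma^2}\left[(1-\gamma\lambda)^N-(1-\lambda/\gamma)^N\right]F(O).$$
Here $(1-\lambda/\gamma)^N=\rho$. Bernoulli's inequality gives $1-\gamma\lambda\ge(1-\lambda/\gamma)^{\gamma^2}$, so $(1-\gamma\lambda)^N\ge\rho^{\gamma^2}=\rho/\gamma^2$. The claim follows. ■

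Taking unit costs, $F=f$, $S_0=\varnothing$, $C=G$ and $\kappa=N=k$, we obtain the following theorem.

**Theorem 1** For a non-negative $\gamma$-weakly submodular function and any integer $k\ge1$, Algorithm 1 uses $O(nk)$ queries and returns $S$ with $|S|\le k$ and $\mathbb E[f(S)]\ge\rho\max_{|O|\le k}f(O)$.

### 3.2 Algorithm for an unknown budget

For general costs, we use the standard device of enumerating the expensive elements of an optimal solution.

**Algorithm 2 Damped-Greedy-Cover**

> Step 1: Take $\epsilon\in(0,1)$ and set $q:=\lceil3\epsilon^{-2}\ln(2/(\epsilon\rho))\rceil$. Record all sets of at most $q$ elements.
>
> Step 2: For each set $S_0$ of $q$ elements, let $c_0$ be its smallest element cost and let $C=\{e\notin S_0:c(e)\le c_0\}$. For each $\kappa\in\{c_0,2c_0,\ldots,nc_0\}$, record the outputs of $\lceil6/(\epsilon\rho)\rceil$ independent runs of Algorithm 1 with $F=\min\{f,\tau\}$ and $N=n$.
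>
> Step 3: Output the cheapest recorded set of value at least $(1-\epsilon)\rho\tau$, if there is one.

**Theorem 2** For non-negative $\gamma$-weakly submodular functions, Algorithm 2 is $(1+2\epsilon,(1-\epsilon)\rho)$-bicriteria. It runs in polynomial time for fixed $\gamma$ and $\epsilon$.

**Proof** Let $O$ be optimal. If $|O|\le q$, it is recorded. Otherwise, consider the set $S_0$ of its $q$ most expensive elements, so that $c_0\le OPT/q\le\epsilon\,OPT$. One of the budgets satisfies
$$c(O\setminus S_0)\le\kappa\le c(O\setminus S_0)+c_0\le OPT.$$
Consider one run with this budget. Since $F\le\tau$, Lemma 2 shows that it reaches $(1-\epsilon)\rho\tau$ with probability at least $\epsilon\rho$.

Each iteration adds cost at most $c_0$. By (2), the conditional expected added costs sum to at most $\kappa$. So the added cost exceeds $\kappa+\epsilon\,OPT$ with probability at most $e^{-\epsilon^2q/3}\le\epsilon\rho/2$.

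The run therefore meets both requirements with probability at least $\epsilon\rho/2$. All repetitions fail with probability at most $e^{-3}$. ■

## 4 Lower Bounds for Weakly Submodular Cover Problem

The proof of Lemma 2 loses a factor $\gamma$ twice. The solution gains value at rate only $\gamma$, while the value of its union with $O$ may decay at rate $1/\gamma$. We construct instances on which no efficient algorithm avoids these losses.

The difficulty is that (1) is very restrictive when marginal gains cancel: for every $\gamma>0$, $\partial f\le0$ forces $\Delta f\le0$. We arrange that, wherever a marginal gain is negative, the function is submodular or has a product form that controls the cancellation.

Throughout this section, $M\ge100$ is an integer, $\delta=1/M$, and $m$ is a multiple of $4M^2$. A set $A$ of $2m$ elements is split uniformly at random into halves $A_1$ and $A_2$. We put
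$$u=|S\cap A_1|/m,\quad v=|S\cap A_2|/m,\quad w=u+v,\quad\sigma=|u-v|.$$
For each fixed $S$,
$$\Pr[\sigma>\delta]\le2e^{-\delta^2m/2}.\tag{3}$$
As in Feige et al. [8], we hide the partition by flattening the function near $u=v$, and we use the following standard argument.

**Lemma 3** Let $f$ be random and $f_0$ fixed, with $\Pr[f(S)\ne f_0(S)]\le\pi$ for every $S$. An algorithm making at most $q$ queries to $f$ returns a set $S$ with $f(S)\ne f_0(S)$ with probability at most $(q+1)\pi$.

**Proof** Fix the random bits of the algorithm and answer up to $q$ queries using $f_0$. These queries and the output do not depend on $f$. With probability at least $1-(q+1)\pi$, the two functions agree on all of them. In that event the run on $f$ is the same. ■

### 4.1 Lower bound for unrestricted cost

Let $G=A$, $L=\lceil3\ln M\rceil$, $t=L\delta$ and $\mu=e^{-L}/\delta$. Then $t+\delta\le1/2$ and $\mu\le\delta^2$. Let $d$ be the point of $[-\delta,\delta]$ nearest to $(u-v)/2$, and set
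$$x=u-d-t,\qquad y=v+d-t.$$
Both $x$ and $y$ lie in $[-t,1-t]$ and are non-decreasing in $u$ and $v$. When $\sigma\le2\delta$, both equal $w/2-t$. Define
$$K(r)=\delta r+r^2,\qquad J(s)=e^{-L}(e^{s/\delta}-1),$$
$$g=L\delta^2-\frac{x_-y_-}{L}-2\mu x_+y_+,\qquad f=g+K(x_+)J(y_-).\tag{4}$$
At most one of the two subtracted terms is nonzero, and each is at most $L\delta^2$. Thus $f\ge0$.

**Lemma 4** The function (4) is $(\delta/5)$-weakly submodular.

**Proof** Both inside and outside the band $\sigma\le2\delta$, the partial derivative of $g$ in $u$ is, almost everywhere,
$$\mathbf 1[x<0]\,y_-/L-2\mu\,\mathbf 1[x>0]\,y_+.$$
This is non-increasing in $u$ and $v$. The derivative in $v$ is symmetric, so $g$ is submodular.

Adding an element either raises $x=y$ by $1/(2m)$, or raises one of them by $1/m$. In the first case they are multiples of $1/(2m)$, and in the second they are multiples of $1/m$. So one element never moves either variable from a negative to a positive value. Fix disjoint $S$ and $T$.

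**Case 1:** $y\ge0$. Then $f=g$ on all supersets of $S$, so $\partial f\ge\Delta f$.

**Case 2:** $x<0$ and $y<0$. All marginal gains at $S$ are those of $g$ and are non-negative. An element of $A_1$ gains at least $|y|/(2Lm)$. Therefore
$$\partial f\ge\max\{\Delta g,\ |y|\Delta u/(2L)\}.$$
If the last term of (4) is positive at $S\cup T$, then $x'>0>y'$. This implies $d'=\delta\ge d$ and $x'\le x+\Delta u\le\Delta u$. Since $J$ is convex, $J(0)=0$ and $J(t)\le1$, that term is at most $2\Delta u\,|y|/t$. Hence $\Delta f\le(1+4/\delta)\partial f\le5\partial f/\delta$.

**Case 3:** $x\ge0>y$. Put $s=-y$ and $Z=K(x)J(s)$. Here $u-v=x+s+2\delta$, and $g=L\delta^2$ at $S$ and at each $S\cup\{e\}$. Convexity of $K$ and $J$ gives
$$\partial f\ge\ell:=\dot K(x)J(s)\Delta u-K(x)\dot J(s)\Delta v.$$
We will use $\dot J(s)=J(s)/\delta+\mu$ and $J(s)\ge\mu s$.

Suppose first that $\Delta v\ge s$. Then $x',y'\ge0$. The pairs $(x',y')$ and $(x+\Delta u,\Delta v-s)$ have the same sum. Their absolute differences are $(\sigma'-2\delta)_+$ and $|u'-v'-2\delta|$, and the first is at most the second. Thus $x'y'\ge x(\Delta v-s)$, and
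$$-\Delta f\ge Z+2\mu x(\Delta v-s).$$
Using $\Delta v\le1$ and $K(x)\le2x$, we get
$$-\ell\le K(x)\left(\frac{J(s)}\delta+\mu\right)\Delta v\le\left(\frac1\delta+1\right)Z+2\mu x(\Delta v-s)\le-\frac{2\Delta f}{\delta},$$
as required.

Suppose now that $\Delta v<s$. Then $d'=\delta$ and $\Delta f=K(x+\Delta u)J(s-\Delta v)-Z$. If $x=0$, then $\ell=\delta J(s)\Delta u\ge0$ and $\Delta f\le2\ell/\delta$. If $x>0$, put
$$\alpha=\frac{\dot K(x)\Delta u}{K(x)},\qquad\beta=\frac{\dot J(s)\Delta v}{J(s)}\le\frac s\delta+1\le L+1,\qquad\eta=\alpha-\beta.$$
Then $\ell=Z\eta$. Both $K$ and $J$ are log-concave, so $\Delta f\le Z(e^\eta-1)$. There are three possibilities.

- If $\eta<0$, then $e^\eta-1\le\eta/(1-\eta)\le\eta/(L+2)$. Thus $\Delta f<0$ and $\ell\ge(L+2)\Delta f\ge\Delta f/\delta$.
- If $0\le\eta\le1$, then $\ell\ge0$ and $\Delta f\le2\ell$.
- If $\eta>1$, use $K(x+\Delta u)\le K(x)(1+2\alpha/\delta)$, which holds because $\dot K\ge\delta$ and $\Delta u\le1$. It gives $\Delta f\le(2Z/\delta)(\eta+\beta)e^{-\beta}\le4\ell/\delta$.

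In every case, (1) holds with $\gamma=\delta/5$. ■

**Proposition 1** The function (4) satisfies $f(A_1)\ge1/12$. An algorithm making at most $q$ queries returns a set of value greater than $L\delta^2$ with probability at most $2(q+1)e^{-\delta^2m/2}$.

**Proof** At $A_1$, we have $x=1-\delta-t\ge1/2$ and $J(y_-)=e^{-1}-e^{-L}\ge1/3$. This gives the first claim.

Let $f_0$ be (4) with $x=y=w/2-t$. It does not depend on the partition, is at most $L\delta^2$, and equals $f$ when $\sigma\le\delta$. Apply (3) and Lemma 3. ■

### 4.2 Lower bound for bounded cost

The logarithm in Proposition 1 arises because the function grows at a rate of order $\delta$ over a distance $t=L\delta$. To remove it, we give the planted solution a second part $B$, hidden in a large set $D$. The elements of $B$ supply the required growth, but only on sets that the algorithm cannot find.

Let $G=A\cup D$, where $D$ is disjoint from $A$ and $|D|=24M^3m$. Let $B\subseteq D$ be uniformly random with $|B|=3m$. Put
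$$p=|S\cap B|/m,\quad z=|S\cap D|/m,\quad\zeta=\delta^2/4,\quad\hat p=\min\{1,(p-\zeta)_+\}.$$
The construction uses two building blocks,
$$Q=w-\frac{w^2}2+\frac{(\sigma-\delta)_+^2}2,\qquad U=(1-\hat p)e^{\hat p-z}.$$

The function $Q$ is a flattened cut function as in Ref. [8]. Its derivative in $u$ is $1-w+\operatorname{sgn}(u-v)(\sigma-\delta)_+$, which is non-increasing in $u$ and $v$. By symmetry, $Q$ is submodular. Moreover,
$$0\le Q\le u+v-2uv\le1,\qquad Q\le(1+\sigma^2)/2.\tag{5}$$

The function $1-U$ is a planted instance in the style of Nemhauser and Wolsey [17]. Per $m$ elements added, $U$ decreases at rate $U$ along $D\setminus B$, and at rate $e^{\hat p-z}\mathbf 1[p<1+\zeta]$ along $B$. Both rates are at most one and are non-increasing as elements are added. So $-U$ is monotone and submodular. Also,
$$U\le\min\{e^{-z},1-\hat p\}.\tag{6}$$

We use $U$ to drive two consecutive switches $\chi$ and $\theta$:
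$$V=\min\{2,(3-U/\delta)_+\},\qquad\chi=\min\{V,1\},\qquad\theta=(V-1)_+.$$
All three functions are monotone. Let $\Psi(s)=\delta^2/s^2+\delta/\sqrt s$. The *high part* $H$ is defined by
$$X=\theta(1+Q)-\tfrac32,\qquad E=X+pX_+\in[-\tfrac32,2],\qquad H=\Psi(\delta+2-E).$$
With $\xi=\min\{1,(\sigma/\delta-1)_+\}$, the *low part* is
$$\Lambda=\frac\delta{16}\left[\delta z+\int_0^w\Psi(\delta+r)\,dr+(p-\zeta)_++\xi\min\{p,\zeta\}\right].$$
Our function is
$$f=(1-\chi)\Lambda+\chi H\ \ge0.\tag{7}$$

We first record the properties of $\Psi$. It is convex and decreasing, and $\Psi(s)\le r^2\Psi(rs)$ for $r\ge1$. On $[\delta,4]$ it satisfies $\delta/2\le\Psi\le2$ and $|\dot\Psi|\ge\delta/16$. On $[1/2,4]$ it satisfies $|\dot\Psi|\le2\delta$.

**Lemma 5** For $\delta\le s<r\le4$, the slope $\ell=(\Psi(s)-\Psi(r))/(r-s)$ satisfies
$$\frac\delta8|\dot\Psi(s)|\le\ell\le\frac3r\le\frac{12}\delta|\dot\Psi(r)|.$$

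**Proof** We have
$$\ell=\frac{\delta^2(s+r)}{s^2r^2}+\frac{\delta}{\sqrt{sr}(\sqrt s+\sqrt r)},\qquad|\dot\Psi(s)|=\frac{2\delta^2}{s^3}+\frac{\delta}{2s^{3/2}}.$$
Comparing term by term gives $\ell\ge\frac s{2r}|\dot\Psi(s)|$. The two terms of $\ell$ are at most $2/r$ and $1/r$. Finally, $|\dot\Psi(r)|\ge\delta/(4r)$. ■

We verify (1) separately after and before the first switch is complete.

**Lemma 6** If $U(S)\le2\delta$, the function (7) satisfies (1) with $\gamma=\delta/96$ for every $T\subseteq G\setminus S$.

**Proof** On all supersets of $S$, we have $f=H$, and $\theta$ equals the monotone submodular function $\min\{1,2-U/\delta\}$. We use the inequality
$$b(a'-a)+a(b'-b)\ge\frac b{b'}(a'b'-ab)\qquad(a\ge0,\ b,b'>0),\tag{8}$$
whose two sides differ by $a(b'-b)^2/b'$.

*The function $X$.* Each element changes at most one of $\theta$ and $Q$. Hence submodularity gives
$$\partial X\ge(1+Q)\Delta\theta+\theta\Delta Q,\qquad\text{while}\qquad\Delta X=(1+Q')\Delta\theta+\theta\Delta Q.$$
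If $\Delta X<0$, then $\Delta Q<0$, and so $\partial X\ge\Delta X$. If $\Delta X\ge0$, then (8) gives $\partial X\ge\Delta X/2$.

*The function $E$.* Put $P=1+p\in[1,4]$, so that $E=\max\{X,PX\}$. We claim that
$$\partial E\ge\min\{\Delta E/8,\ 8\Delta E\}.\tag{9}$$
Suppose $X\le0$. Then $\partial E\ge\partial X$. If $\Delta X<0$, we have $\Delta E=\Delta X$. Otherwise, $0\le\Delta E\le4\Delta X$. In both cases (9) follows.

Suppose $X>0$. An element that raises $P$ belongs to $B$ and does not decrease $X$. Therefore $\partial E\ge P\,\partial X+X\Delta P$. There are three possibilities.

- If $\Delta X\ge0$, then $\Delta E=P'\Delta X+X\Delta P\ge0$ and $\partial E\ge\Delta E/8$.
- If $0\le X'<X$, then (8) gives $\partial E\ge(P/P')\Delta E$, where $P/P'\in[1/4,1]$.
- If $X'<0$, then $\Delta E<0$ and $\partial E\ge P(X'-X)\ge4(X'-PX)=4\Delta E$.

This proves (9).

*The function $H$.* Since $H$ is a convex increasing function of $E$, we have $\partial H\ge|\dot\Psi(\delta+2-E)|\,\partial E$. By (9) and Lemma 5, this is at least $\delta\Delta H/96$ if $\Delta E\ge0$, and at least $64\Delta H/\delta$ if $\Delta E<0$. ■

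**Lemma 7** If $U(S)>2\delta$, the function (7) satisfies $\partial f\ge0$ and $\Delta f\le13000\,\partial f/\delta$ for every $T\subseteq G\setminus S$.

**Proof** At $S$ we have $\theta=0$, so $H$ equals the constant $\Pi=\Psi(\delta+7/2)\in[\delta/2,\delta]$. By (6), $p<1+\zeta$ and $z\le1/\delta$. Since $\int_0^2\Psi(\delta+r)\,dr\le4\delta$, it follows that $\Lambda\le\delta/4$.

If $H'\ne\Pi$, then $\theta'>0$ and $\chi'=1$. Consequently,
$$\Delta f=(1-\chi')\Delta\Lambda+R,\qquad R:=(\Pi-\Lambda)\Delta\chi+H'-\Pi.\tag{10}$$
We have $\Delta V=\Delta\chi+\theta'$. Also $X'_+\le\theta'/2$, which gives $\theta'\le E'+3/2\le4\theta'$. The bounds on $\dot\Psi$, and Lemma 5 with $r=\delta+7/2$, now give
$$\frac\delta{16}\Delta V\le R\le4\Delta V,\qquad R\le8\delta\Delta V\ \text{ if }E'\le\tfrac32.\tag{11}$$

*The low part.* Put $\iota=1$ if $p\ge\zeta$ or $\sigma\ge2\delta$, and $\iota=0$ otherwise. An element of $A$ raises $\Lambda$ by at least
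$$\frac\delta{16m}\left[\Psi\Big(\delta+w+\frac1m\Big)-\frac\zeta\delta\right]\ge\frac{\delta\,\Psi(\delta+w)}{128m}.$$
Here we used $\zeta/\delta=\delta/4\le\Psi/2$ and $1/m\le\delta$. An element of $D$ raises $\Lambda$ by at least $\delta^2/(16m)$. If it lies in $B$ and $\iota=1$, it adds a further $\delta/(16m)$. Thus
$$\partial\Lambda\ge\frac{\delta W}{128},\qquad W:=\delta\Delta z+\Psi(\delta+w)\Delta w+\iota\Delta p.$$
In the other direction, $|\Delta\xi|\le\Delta w/\delta$ and $\Delta p\le\Delta z$ give
$$\Delta\Lambda\le\frac\delta{16}\left[\delta\Delta z+\Psi(\delta+w)\Delta w+\Delta p+\frac\delta4\Delta w\right]\le\frac W8.$$

Applying (10) and (11) to single elements, we obtain
$$\partial f\ge\sum_{e\in T}(1-\chi_e)(\Lambda_e-\Lambda)+\frac\delta{16}\partial V.\tag{12}$$
All terms on the right are non-negative. Since $\chi_e\le\chi'$, the first term of (10) is at most $16\,\partial f/\delta$. It remains to prove
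$$R\le48\cdot256\,\partial f/\delta.\tag{13}$$

If $U\le3\delta$, then $V$ equals the submodular function $\min\{2,3-U/\delta\}$ on all supersets of $S$. By (11) and (12), $\partial f\ge\delta\Delta V/16\ge\delta R/64$, which gives (13).

Assume from now on that $U>3\delta$. Then $V=0$ and $\chi_e\le1/(\delta m)\le1/2$. So (12) gives $\partial f\ge\delta W/256$, and it suffices to show $R\le48W$.

**Case 1:** $E'\le3/2$. We have
$$\Delta V\le3\left(1-\frac{U'}U\right)\le3\left(\Delta z+\frac{\Delta p}{1-\hat p}\right).$$
If $p<\zeta$, the last fraction is $\Delta p\le\Delta z$. Otherwise $\iota=1$, and the fraction is at most $\Delta p/\delta$ by (6). In both cases $\delta\Delta V\le6W$, so (11) gives $R\le48W$.

**Case 2:** $E'>3/2$. Now $E'=(1+p')X'$ and $X'\le Q'-1/2\le1/2$. Thus $p'>2$ and $Q'>7/8$. It follows that $\Delta p\ge1/2$ and, by (5), $\sigma'>3/4$. Also, (10) gives $R\le H'$.

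If $\iota=1$, then $R\le2\le4W$.

If $\iota=0$, then $\sigma<2\delta$, so $\Delta w\ge\sigma'-\sigma\ge1/2$. Let $r=\min\{u',v'\}$, which is less than $1/4$. By (5), $Q'\le1-r$, and hence $E'\le2-4r$. On the other hand,
$$\delta+w=\delta+2\min\{u,v\}+\sigma\le3(\delta+4r).$$
Therefore
$$R\le H'\le\Psi(\delta+4r)\le9\Psi(\delta+w)\le18W.$$

This proves (13). The lemma follows because $16+48\cdot256<13000$. ■

**Proposition 2** The function (7) is $(\delta/13000)$-weakly submodular. The set $A_1\cup B$ has $k=4m$ elements and value at least $1/25$. If $1\le a\le\frac14\ln(M/3)$, an algorithm making at most $q$ queries returns $S$ with $|S|\le ak$ and $f(S)>a\delta^2/2$ with probability at most $3(q+1)e^{-\zeta^2m/6}$.

**Proof** The first claim follows from Lemmas 6 and 7. At $A_1\cup B$, we have $U=0$, $p=3$ and $Q\ge1-\delta$. Thus $E\ge2-4\delta$ and $f\ge\Psi(5\delta)\ge1/25$.

Let $f_0$ be (7) with $\sigma$ and $p$ replaced by zero. It depends only on $w$ and $z$. Suppose $\sigma\le\delta$. Then $Q=w-w^2/2\le1/2$, so $E=X$, and also $\xi=0$. If in addition $p\le\zeta$, then $f=f_0$. The same holds if $z\ge\ln M$, because then $V=2$ for both functions by (6).

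For a fixed set with $z<\ln M$, the mean of $|S\cap B|$ is at most $m/(8M^2)=\zeta m/2$. Hence $\Pr[p>\zeta]\le e^{-\zeta^2m/6}$. Together with (3), this gives, for every $S$,
$$\Pr[f(S)\ne f_0(S)]\le3e^{-\zeta^2m/6}.$$

Finally, $|S|\le ak$ implies $z\le4a$ and $e^{-z}\ge3\delta$. Thus $\chi=0$ in $f_0$, and
$$f_0(S)\le\frac\delta{16}(4a\delta+4\delta)\le\frac{a\delta^2}2.$$
Lemma 3 completes the proof. ■

### 4.3 The optimal coverage

Combining Propositions 1 and 2, we reach the main result.

**Theorem 3** There are absolute constants $C_0,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $1\le a\le\infty$. There is $\nu>0$, depending only on $\gamma$, such that for infinitely many $n$ there are $k$, $\tau>0$ and a distribution over non-negative $\gamma$-weakly submodular functions on $n$ elements for which:

- every function has a set of $k$ elements with value at least $\tau$;
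- every randomized algorithm making at most $e^{\nu n}$ value queries has probability at most $e^{-\nu n}$ of returning a set $S$ with
$$|S|\le ak\qquad\text{and}\qquad f(S)\ge C_0\,\gamma^2\min\{a,\ln(1/\gamma)\}\,\tau.$$

**Proof** Take $M=\lfloor1/(13000\gamma)\rfloor$, with $\gamma_0$ small enough that $M\ge100$. Then both constructions are $\gamma$-weakly submodular, and $\delta\le26000\gamma$.

If $a\le\frac14\ln(M/3)$, use Proposition 2 with $k=4m$ and $\tau=1/25$. Its value bound is $12.5\,a\delta^2\tau$, and $a\le\ln(1/\gamma)$.

Otherwise, use Proposition 1 with $k=m$ and $\tau=1/12$. Its value bound is $12L\delta^2\tau$, and in this case $L=O(\min\{a,\ln(1/\gamma)\})$.

In both cases $n\le(24M^3+2)m$, and the success probability with $q$ queries is at most $3(q+1)e^{-\zeta^2m/6}$. The theorem follows for small enough $\nu$ and all large admissible $m$. ■

With unit costs, these instances have $OPT\le k$. So Theorem 3 applies to every $(a,b)$-bicriteria algorithm. The choices $a=1$ and $a=\infty$ cover cardinality-constrained and unconstrained maximization. Together with Theorems 1 and 2, this gives the following conclusion.

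**Corollary 1** For non-negative $\gamma$-weakly submodular functions and polynomially many value queries, the following hold as $\gamma\to0$:

- for each fixed cost ratio $a>1$, the optimal coverage is $\Theta(\gamma^2)$;
- the optimal ratio for maximization under a cardinality constraint is $\Theta(\gamma^2)$;
- the optimal ratio for unconstrained maximization lies between $(1-o(1))\gamma^2$ and $O(\gamma^2\ln(1/\gamma))$.

## 5 Conclusion

We have shown that the best coverage for non-monotone weakly submodular cover at a constant cost ratio has order $\gamma^2$, and that a damped random greedy algorithm attains it. In the monotone case, greedy can approach the whole threshold by spending more. Here, with polynomially many queries, no budget guarantees more than an $O(\gamma^2\ln(1/\gamma))$ fraction. We have not determined whether this logarithm can be gained when the cost is unrestricted, nor the leading constant at bounded cost.

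## References

[1] Y. Wang, X. Yang, H. Zhang, and Y. Zhang, Bicriteria algorithms for approximately submodular cover under streaming model, *Tsinghua Science and Technology*, vol. 28, no. 6, pp. 1030–1040, 2023.

[2] V. G. Crawford, Scalable bicriteria algorithms for non-monotone submodular cover, arXiv:2112.09985, 2021.

[3] R. Santiago and Y. Yoshida, Weakly submodular function maximization using local submodularity ratio, arXiv:2004.14650, 2020.

[4] A. Das and D. Kempe, Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection, *J. Mach. Learn. Res.*, vol. 19, no. 3, pp. 1–34, 2018.

[5] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica*, vol. 2, no. 4, pp. 385–393, 1982.

[6] M. Feldman and A. Kuhnle, Bicriteria submodular maximization, arXiv:2507.10248, 2025.

[7] Z. Liu and Z. Zhang, Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint, arXiv:2609.25679, 2026.

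[8] U. Feige, V. S. Mirrokni, and J. Vondrák, Maximizing non-monotone submodular functions, *SIAM J. Comput.*, vol. 40, no. 4, pp. 1133–1153, 2011.

[9] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, A tight linear time (1/2)-approximation for unconstrained submodular maximization, *SIAM J. Comput.*, vol. 44, no. 5, pp. 1384–1402, 2015.

[10] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, Submodular maximization with cardinality constraints, in *Proc. 25th ACM-SIAM Symp. Discrete Algorithms*, 2014, pp. 1433–1452.

[11] M. Feldman and A. Kuhnle, Stronger hardness for submodular maximization subject to a matroid constraint, arXiv:2610.07387, 2026.

[12] J. Vondrák, Symmetry and approximability of submodular maximization problems, *SIAM J. Comput.*, vol. 42, no. 1, pp. 265–304, 2013.

[13] A. Das and D. Kempe, Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, in *Proc. 28th Int. Conf. Machine Learning*, 2011, pp. 1057–1064.

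[14] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications, in *Proc. 36th Int. Conf. Machine Learning*, 2019, pp. 2634–2643.

[15] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi, Streaming weak submodularity: Interpreting neural networks on the fly, arXiv:1703.02647, 2017.

[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[17] G. L. Nemhauser and L. A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, *Math. Oper. Res.*, vol. 3, no. 3, pp. 177–188, 1978.
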